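# The Price of Adaptivity in Inferring Binary Multicast Trees from Loss and Utilization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Packet loss and link utilization both reveal the topology of a multicast tree, but not equally well on every link. We ask what it costs not to know which measure to trust, and where. We treat binary trees with independent links, independent probes, and exactly observed loss and zero-delay indicators. For certifying the topology, the price is at most logarithmic. If each link can be certified from $n_0$ probes by one of the two measures, then a single polynomial-time algorithm finds and certifies the whole tree on $r$ receivers from $O(n_0\log(rn_0))$ probes. For error exponents, the worst-case price is quadratic. The algorithm attains a constant times the square of the exponent of the better single-measure classifier, and no smaller power is possible. Against tests tailored to the joint law of the two measures, it is optimal up to a logarithm when link utilizations and end-to-end transmission probabilities are bounded below. Without such conditions, every algorithm loses a polynomial factor on some trees.

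**Keywords.** End-to-end measurements, Topology Discovery, Adaptation, Sample Complexity, Multicast Tree.

## I. INTRODUCTION

**Background and Motivation.** Receivers that share a multicast link see correlated performance. Ratnasamy and McCanne [2] used correlated losses to group receivers into a tree. Duffield, Horowitz, Lo Presti and Towsley proved this approach consistent [3] and extended it to delay measures, including link utilization [4].

Neither loss nor utilization is always the better measure. An almost lossless link leaves little trace in the loss data, while a congested path delivers almost no undelayed probes. Duffield, Horowitz and Lo Presti [1] therefore proposed a joint classifier, JBT, which chooses a measure at each grouping step. Their aim was to reconstruct each part of the tree with the measure best suited to it. They proved consistency and observed large gains in simulation. They also found parameters for which JBT is worse than a single-measure classifier.

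This raises the question of whether their aim can be met at all. *Can one algorithm do as well, on every link, as the better measure for that link?*

Later work does not appear to address this. Ni and Tatikonda [5] fuse measures through a convex combination of additive metrics, with the same weights throughout the tree. Bhamidi, Rajagopal and Roch [6] obtain polylogarithmic probe counts from delays, under uniform assumptions on the links. Daskalakis, Mossel and Roch [7] reconstruct phylogenetic forests without assumptions on branch lengths, but from a single metric. We know of no finite-sample guarantee that lets the better measure vary from link to link.

**Contribution.** There are three natural standards of comparison, and they have different answers.

1. *The better measure on each link.* We give an explicit quantity $g_X(k)$ such that certifying link $k$ from measure $X$ requires at least order $1/g_X(k)$ probes (Theorem 1). Our algorithm finds and certifies the tree from $\max_k\min_X 1/g_X(k)$ probes, up to a logarithmic factor, with a valid stopping rule (Theorem 3 and Corollary 1). JBT has no such guarantee, even on four receivers (Theorem 2).
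2. *The error exponent of the better classifier.* No algorithm matches this within a constant factor on all trees. A constant times its square is attainable, and the power two is optimal (Theorem 4).
3. *The best test on the joint data.* Our algorithm matches this up to a logarithm when utilizations and end-to-end transmission probabilities are bounded below. No algorithm does so on all trees (Theorem 5).

The main difficulty is that a false pair can look convincing until a neighboring subtree has been assembled, possibly by the other measure. False pairs also arise with a single phylogenetic model [8]. We avoid choosing an order of grouping by clustering the receivers over a two-dimensional grid of levels, one coordinate per measure. A permutation argument shows that the tests remain valid although the sets being tested were selected from the same data.

Clusterings indexed by several parameters were studied by Carlsson and Mémoli [9]. Dynamic programming over candidate clusters follows Bryant and Steel [10]. The second standard above is in the spirit of competitive minimax testing [11].

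**Implementation Requirement.** As in the analysis of [1], we assume that a receiver can tell whether a probe had zero queueing delay. All bounds concern the resulting two indicators per receiver and probe. The running time is polynomial in the numbers of receivers and probes, but of high degree. We have not optimized it or the constants, and we report no simulations.

**Structure of the Paper.** Section II gives the model and a test statistic. Section III establishes the limits of single measures and of JBT. Section IV presents the algorithm, and Section V compares it with the other two standards. Section VI concludes, and the remaining proofs are in the Appendix.

## II. MODEL & INFERENCE

**Tree Model.** The logical tree $\mathcal T$ has a root $0$ with one child, and a set $R$ of $r\ge3$ receivers as leaves. Every other node has two children. The parent of $k$ is $f(k)$, and link $k$ joins $f(k)$ to $k$. The set $R(k)$ of receivers at or below $k$ is called a *clade*.

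A link $k$ is *interior* if $k\notin R$ and $f(k)\ne0$. We then write $i,j$ for the children of $k$ and $s$ for its sibling. Throughout, $\bar x=1-x$, and $\kappa,C$ denote positive absolute constants whose values may change.

**Loss and Utilization Processes.** Link $k$ transmits a probe with probability $\alpha_l(k)$, and transmits it without queueing delay with probability $\alpha_u(k)$. Links and probes are independent. Trees are *canonical* unless stated otherwise, meaning that $0<\alpha_u(k)\le\alpha_l(k)<1$ on every link.

Set $X_l(k)=1$ if the probe reaches $k$, and $X_u(k)=1$ if it reaches $k$ undelayed; otherwise these are $0$. We omit the subscript in statements about either measure, and we also use $X\in\{l,u\}$ as an index. Put
$$A(k)=\mathbb P[X(k)=1],\qquad X[I]=\max_{x\in I}X(x)\quad(I\subseteq R),\qquad X[k]=X[R(k)].$$
We may write $X_u=X_lX_d$, where $X_d$ is a process of the same form, independent of $X_l$, with parameters $\alpha_d=\alpha_u/\alpha_l$.

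**Link Information.** Fix an interior link $k$ and a process $X$. Write $A=A(f(k))$, $\alpha=\alpha(k)$, $\epsilon=1-\alpha$, and
$$a=\mathbb P[X[i]=1\mid X(k)=1],\qquad b=\mathbb P[X[j]=1\mid X(k)=1],$$
$$c=\mathbb P[X[s]=1\mid X(f(k))=1].$$
Label the children so that $a\ge b$. Define
$$\pi_X(k)=A\min(\alpha b,c),\qquad g_X(k)=\pi_X(k)\,\frac{a\epsilon^2}{\epsilon+\bar a\bar b},\tag{1}$$
with $g_X(k)=0$ if $\epsilon=0$. Thus $\pi_X(k)$ is the smallest of the probabilities $\mathbb P[X[y]=1]$, $y\in\{i,j,s\}$. For the whole tree, put
$$G=\min_{k\text{ interior}}\max\{g_l(k),g_u(k)\}.$$

**Certification.** Let $\delta\le1/8$, and consider a procedure that reads $n$ probes and lists some subsets of $R$. It is *$\delta$-sound* if, on every canonical binary tree with receivers $R$, it lists a non-clade with probability at most $\delta$. It *certifies* link $k$ on a given tree if it lists $R(k)$ there with probability at least $1-\delta$. Such a procedure may be tailored to the topology and parameters of that particular tree.

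We will also use laws with parameters in $[0,1]$. If $\alpha(k)=1$ in the measures observed, then exchanging the subtrees at $j$ and $s$ leaves the law unchanged. Such a law is therefore a limit of canonical laws in which $R(k)$ is not a clade. By continuity, a $\delta$-sound procedure lists $R(k)$ under it with probability at most $\delta$.

**A Test Statistic.** Let $t=(t_{yz})_{y,z\in\{0,1\}}$ be a nonnegative table with total $|t|$, and put $x_{yz}=\sqrt{t_{yz}}$. Define
$$U_\pm=\sqrt{(x_{11}\pm x_{00})^2+(x_{10}\mp x_{01})^2},\qquad S(t)=\tfrac12(U_+-U_-),$$
and $\Delta(t)=x_{11}x_{00}-x_{10}x_{01}$. The statistic $S$ is the signed smaller singular value of $(x_{yz})$. It satisfies $S(nt)=\sqrt n\,S(t)$.

**Lemma 1:**

(i) $S(t)$ has the sign of $t_{11}t_{00}-t_{10}t_{01}$, and $|t|\,S(t)^2\ge\Delta(t)^2$.

(ii) $S$ is nondecreasing in $t_{00}$.

(iii) If each entry of a random table $t$ is binomial or hypergeometric, then for $\Lambda>0$,
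$$\mathbb P\big[\,|S(t)-S(\mathbb Et)|>2\sqrt\Lambda\,\big]\le8e^{-\Lambda}.$$

For disjoint $I,J,K\subseteq R$, define the table
$$p_{yz}(I,J,K)=\mathbb P\big[X[I]=y,\ X[J]=z,\ X[J\cup K]=1\big].$$
Call $(I,J,K)$ *null* if some node $w$ of $\mathcal T$, with children $w_1,w_2$ in either order, has $I\subseteq R(w_1)$, $J\subseteq R(w_2)$ and $K\subseteq R(w)$. In any binary tree on $R$, the *triple of an interior link* consists of the clades of its two children, followed by that of its sibling.

**Lemma 2:**

(i) For an interior link $k$, both $p(R(i),R(j),R(s))$ and the table
$$p^0_{yz}=\mathbb P[X[i]=y,\ X[j]=z,\ X(f(k))=1]$$
have $S\ge\sqrt{g_X(k)/8}$.

(ii) If $(I,J,K)$ is null, then $S(p(I,J,K))\le0$.

(iii) Every binary tree $\mathcal T'\ne\mathcal T$ on $R$ has an interior link whose triple is null.

Both lemmas are proved in the Appendix.

## III. LIMITS OF LOSS AND UTILIZATION TOPOLOGY INFERENCE

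**Certification from One Measure.** The quantity (1) limits every procedure based on $X$, including those that use the full pattern of outcomes at all receivers.

**Theorem 1:** If a $\delta$-sound procedure certifies the interior link $k$ from $n$ observations of measure $X$ alone, then
$$n\ge\frac{\log(1/(4\delta))}{288\,g_X(k)}.$$

The proof is in the Appendix. Thus, even if we were told which measure to use on each link, at least order $1/G$ probes would be needed.

**Reconstruction by Greedy Grouping.** Let $n_I$ count the probes with $X[I]=1$, and let $n_{IJ}$ count those with $X[I]=X[J]=1$. The single-measure classifier BT of [1] repeatedly groups the pair that minimizes
$$nA^{(n)}(I,J)=n_In_J/n_{IJ}.\tag{2}$$
We read (2) as $+\infty$ when $n_{IJ}=0$, and break ties at random. In JBT, each measure nominates its minimizing pair, and one of the two nominees is grouped.

**Theorem 2:** For every sufficiently large $n$, there is a four-receiver tree with $G\ge\kappa$ on which JBT, given $n$ probes, errs with probability at least $\kappa$. This holds for any rule for choosing between the two nominees.

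*Proof of Theorem 2:* Take the topology $(((1,2),3),4)$, and let $k$ be the parent of $1$ and $2$. Set $\alpha_l=1/2$ and $\alpha_u=1/4$ everywhere, except that $\alpha_l(k)=1-n^{-2}$ and $\alpha_u(4)=1/n$. Then $g_u(k)$ and $g_l(f(k))$ are bounded below. The only correct first grouping is $\{1,2\}$.

With probability at least $1-1/n$, link $k$ loses no probe. The loss data are then exchangeable in $1,2,3$. So the loss nominee is wrong with probability at least $2/3-o(1)$.

With probability $1-o(1)$, at least $n/100$ probes reach all four receivers. Condition on any such losses. Each of these probes is undelayed everywhere with probability at least $\kappa/n$, and any probe is undelayed at $4$ with probability at most $2/n$. Hence, with probability bounded below, exactly one probe is undelayed at $4$, and that probe is undelayed everywhere.

In that event $nA_u^{(n)}(1,4)=n_1$. Also $nA_u^{(n)}(1,2)>n_1$, unless every probe undelayed at $2$ is undelayed at $1$, which has probability $o(1)$. So both nominees are wrong with probability bounded below. ■

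## IV. A CERTIFIED LOSS-UTILIZATION ALGORITHM

**The Certified Binary Tree Algorithm (CBT).** The inputs are a parameter $\Lambda>0$ and three independent batches of $n$ probes. From batch $l$ we read only $X_l$, and from batch $u$ only $X_u$. These two batches generate candidate clades. The third selects a tree from the candidates.

For disjoint $I,J$ and an integer $m$, define a table $t^X(I,J;m)$ as follows. For $(y,z)\ne(0,0)$, the entry $t_{yz}$ counts the probes of batch $X$ with $(X[I],X[J])=(y,z)$. The remaining entry is
$$t_{00}=\max(0,\,m-t_{11}-t_{10}-t_{01}).$$
Expression (2) is the classical capture–recapture estimate of the number of probes that reach the branch point of $I$ and $J$. A large value of $S(t^X(I,J;m))$ is evidence that this number is less than $m$.

A *level* is a pair $\mathbf m=(m_l,m_u)\in\{0,\dots,n\}^2$. Levels are ordered coordinatewise, and $\mathbf m'<\mathbf m$ means $\mathbf m'\le\mathbf m$ and $\mathbf m'\neq\mathbf m$.

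1. Let $\Pi(0,0)$ be the partition of $R$ into singletons.
2. Process the other levels in increasing order. Let $\mathcal C(\mathbf m)$ consist of all blocks of all $\Pi(\mathbf m')$ with $\mathbf m'<\mathbf m$. Let $\Pi(\mathbf m)$ be the finest partition of $R$ in which:
   - each member of $\mathcal C(\mathbf m)$ lies within a block;
   - $I\cup J$ lies within a block whenever $I,J\in\mathcal C(\mathbf m)$ are disjoint and $S(t^X(I,J;m_X))>2\sqrt\Lambda$ for some $X$.
3. Let $\mathcal C$ consist of all blocks at all levels.
4. For disjoint $I,J,K\in\mathcal C$, use the third batch to count the four events defining $p(I,J,K)$. *Accept* the triple if this table has $S>2\sqrt\Lambda$ for some $X$.
5. Output a binary tree on $R$ whose proper clades belong to $\mathcal C$ and whose interior links all have accepted triples, for some ordering of the children. If there is no such tree, abstain.

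There are at most $\beta=r(n+1)^2$ candidates. Step 5 is a dynamic program. Call a pair of disjoint candidates *admissible* if each member is either a singleton or the union of an admissible pair $I_1,I_2$ for which $(I_1,I_2,\text{other member})$ is accepted. Compute these pairs in order of total size, and look for one whose union is $R$. The whole algorithm takes time polynomial in $r$ and $n$.

**Theorem 3:** On every canonical binary tree, CBT outputs a wrong tree with probability at most $16\beta^3e^{-\Lambda}$. If $nG>128\Lambda$, it outputs $\mathcal T$ with probability at least $1-17\beta^3e^{-\Lambda}$.

*Proof of Theorem 3:* The family $\mathcal C$ is independent of the third batch. By Lemmas 1(iii) and 2(ii), some null triple is accepted with probability at most $16\beta^3e^{-\Lambda}$. Lemma 2(iii) now gives the first statement. We prove the second in three steps.

*Step 1: tests across a branch point are valid.* For a node $k$, let $\Pi^k(\mathbf m)$ and $\mathcal C^k$ be the results of running lines 1–3 of the algorithm on $R(k)$ alone. Let $M_X(w)$ be the unobserved number of probes in batch $X$ with $X(w)=1$. Put $\mathbf M(w)=(M_l(w),M_u(w))$, so that $\mathbf M(w)\le\mathbf M(f(w))$.

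Let $\mathcal E$ be the event that, for every node $w$ with children $w_1,w_2$ and for both measures,
$$S\big(t^X(I,J;M_X(w))\big)\le2\sqrt\Lambda\quad\text{for all }I\in\mathcal C^{w_1},\ J\in\mathcal C^{w_2}.\tag{3}$$

Fix $w$ and $X$. Condition on the other of the batches $l,u$, and on the set of probes in batch $X$ with $X(w)=1$. Outside this set, all outcomes in $R(w)$ are zero. Within it, the outcome vectors in $R(w_1)$ and in $R(w_2)$ form two independent i.i.d. sequences. Condition further on the first sequence and on the multiset of vectors in the second. The order of the second sequence is still uniform.

The construction of candidates does not depend on the order of the probes within a batch. Hence $\mathcal C^{w_1}$ and $\mathcal C^{w_2}$ are now both determined. For each pair $I,J$ in (3), the entries of the table are hypergeometric, and their means form a table of determinant zero. By Lemma 1, the inequality fails with probability at most $8e^{-\Lambda}$. Since $\sum_w|R(w_1)||R(w_2)|=\binom r2$, we obtain
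$$\mathbb P[\mathcal E^c]\le8\beta^2e^{-\Lambda}.$$

*Step 2: the construction is local.* On $\mathcal E$,
$$\Pi^w(\mathbf m)=\Pi^{w_1}(\mathbf m)\cup\Pi^{w_2}(\mathbf m)\quad\text{for all }\mathbf m\le\mathbf M(w).\tag{4}$$
This holds at level $(0,0)$. If it holds at all levels below $\mathbf m$, the earlier blocks are exactly those of the two separate runs. By (3) and Lemma 1(ii), no pair from opposite sides is joined at level $\mathbf m$. The joins within each side are those of its separate run. This proves (4) by induction.

*Step 3: every clade becomes a candidate.* For each interior link $k$, fix a measure with $g_X(k)\ge G$. The entries of $t^X(R(i),R(j);M_X(f(k)))$ are binomial, with mean table $np^0$. We have $\sqrt{nG/8}>4\sqrt\Lambda$. By Lemmas 1(iii) and 2(i), except with probability $16re^{-\Lambda}$, every interior link satisfies
$$S\big(t^X(R(i),R(j);M_X(f(k)))\big)>2\sqrt\Lambda,\tag{5}$$
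and the third-batch table of its triple also has $S>2\sqrt\Lambda$. Assume these events and $\mathcal E$.

We show, working up from the leaves, that
$$\Pi^k(\mathbf M(f(k)))=\{R(k)\}$$
whenever $k$ is a leaf or link $k$ is interior. For leaves this is trivial. If it holds for the children $i,j$ of $k$, then (4) shows that $R(i)$ and $R(j)$ are blocks of $\Pi^k(\mathbf M(k))$. Comparing (3) with (5) gives $\mathbf M(k)\ne\mathbf M(f(k))$, so $\mathbf M(k)<\mathbf M(f(k))$. Both blocks are therefore available at level $\mathbf M(f(k))$, where (5) joins them.

Applying (4) at each branching ancestor of $k$ shows that $R(k)$ is also a block of $\Pi(\mathbf M(f(k)))$. Thus $\mathcal T$ qualifies as an output. If no null triple is accepted, no other tree does. Finally, $8\beta^2+16r\le\beta^3$. ■

**A Stopping Rule.** Assign successive probes to the three batches in rotation. Run CBT for $n=1,2,4,\dots$ with $\Lambda=\log(34n\beta^3/\delta)$, and stop at its first output.

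**Corollary 1:** With probability at least $1-\delta$, this rule outputs $\mathcal T$ after
$$O\!\left(\frac1G\log\frac r{G\delta}\right)$$
probes. Suppose that every interior link can be certified from $n_0$ probes by some $\delta$-sound procedure using one measure, where the procedure and the measure may depend on the link. Then the bound is $O(n_0\log(rn_0))$.

*Proof:* The failure bounds in Theorem 3 are at most $\delta/(2n)$, and these sum to $\delta$. Outside the failure events, no wrong tree is output, and the rule stops no later than the first $n$ with $nG>128\Lambda$. For the last statement, Theorem 1 gives $1/G\le288n_0/\log(1/(4\delta))$. ■

## V. ANALYSIS OF CLASSIFIER PERFORMANCE

### A. Comparison with the Better Single Classifier

A *classifier* must always return a tree. It is *consistent* if its error probability tends to zero on every canonical binary tree. Its *error exponent* on a tree is $\liminf_n-n^{-1}\log\mathbb P[\text{error}]$, where $n$ counts all the probes it uses.

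To make CBT a classifier, run it for $\Lambda=1,\dots,n$ and keep the output for the largest $\Lambda$ at which it does not abstain. If it always abstains, return any tree.

Take any two consistent classifiers, one using only loss and one using only utilization. Let $E_X(k)$ be the exponent of the probability that classifier $X$ omits the clade $R(k)$. This is at least its overall error exponent $E_X$.

**Theorem 4:**

(i) On every canonical binary tree, the error exponent of CBT is at least
$$\frac G{384}\ \ge\ \kappa\min_k\max_XE_X(k)^2\ \ge\ \kappa\max(E_l,E_u)^2.$$

(ii) For every sufficiently small $t>0$, there are two canonical three-receiver trees with the following properties. On each, one of the two versions of BT errs with probability at most $Ce^{-\kappa nt}$. Every classifier, even one using both measures, errs on at least one of them with probability at least $\frac12(1-4t^2)^n$.

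The proof is in the Appendix. By (ii), the square in (i) cannot be replaced by any smaller power. In that example, order $1/t$ probes suffice if we are told which classifier to trust, and order $1/t^2$ are needed otherwise. So the occasional inferiority observed for JBT in [1] is shared by every joint classifier.

A large gap requires a subtree that rarely reports a success. The proof shows that $g_X(k)\ge\pi_X(k)E_X(k)/8$, so CBT loses only a constant factor when the $\pi_X(k)$ are bounded below.

### B. Comparison with Tests on the Joint Process

A procedure may also exploit the dependence between the two measures, for example by examining delays only when particular receivers got the probe.

**Theorem 5:**

(i) Suppose every interior link has utilization $1-\alpha_u(k)\ge u_0$, and every receiver $x$ has $A_l(x)\ge\theta$. A $\delta$-sound procedure that certifies all interior links from $n$ joint observations has
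$$n\ge\frac{(\theta u_0)^2\log(1/(4\delta))}{864\,G}.$$

(ii) Let $\delta=1/8$, and let $N$ be a sufficiently large power of two. There is a family of canonical binary trees with $N+2$ receivers such that each member has a $\delta$-sound procedure certifying all its interior links from $O(N^3\log N)$ joint observations. No $\delta$-sound procedure does so on every member from $N^{3.2}$ or fewer observations.

The proof is in the Appendix. For fixed $\theta$ and $u_0$, part (i) shows that Corollary 1 is optimal on each such tree up to its logarithmic factor. Part (ii) shows that no algorithm has this property on all trees.

## VI. CONCLUSIONS

On binary trees with independent links, loss and utilization can be composed link by link, with a valid error certificate and a logarithmic overhead. Two stronger goals cannot be met in general. The error exponent of the better classifier can be guaranteed only up to a square, and tests tailored to the joint process can be polynomially faster than any single procedure.

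We have not treated nonbinary trees, correlated links or timing errors. A practical version of the algorithm would also need a much smaller set of levels.

## APPENDIX

**Proof of Lemma 1.** We have $U_+^2-U_-^2=4\Delta$ and $U_+^2+U_-^2=2|t|$. Thus, for $t\neq0$, $S=2\Delta/(U_++U_-)$ with $U_++U_-\le2\sqrt{|t|}$. This gives (i).

For tables with positive entries,
$$2\frac{\partial S}{\partial x_{00}}=\frac{x_{11}+x_{00}}{U_+}-\frac{x_{00}-x_{11}}{U_-}\ge0,$$
because $x_{11}+x_{00}\ge|x_{00}-x_{11}|$ and $|x_{10}-x_{01}|\le x_{10}+x_{01}$. Continuity gives (ii).

For (iii), the $U_\pm$ are seminorms of $x$ whose squares sum to $2\|x\|^2$. Hence $S$ is 1-Lipschitz in $x$ for the Euclidean norm. A binomial or hypergeometric variable $Z$ of mean $\mu$ satisfies $\mathbb Ee^{\lambda Z}\le\exp(\mu(e^\lambda-1))$ for all real $\lambda$. In the hypergeometric case this follows from [12, Theorem 4]: a convex function of a sample sum has no larger mean under sampling without replacement than with replacement.

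The Chernoff exponent at $z$ is therefore at least $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$. So $|\sqrt Z-\sqrt\mu|>\sqrt\Lambda$ has probability at most $2e^{-\Lambda}$. Sum over the four entries. ■

**Proof of Lemma 2.** (i) In the order $11,10,01,00$,
$$p^0=A\,(\alpha ab,\ \alpha a\bar b,\ \alpha\bar ab,\ \alpha\bar a\bar b+\epsilon).$$
Thus $|p^0|=A$ and
$$\Delta(p^0)=A\sqrt{\alpha ab}\left(\sqrt{\alpha\bar a\bar b+\epsilon}-\sqrt{\alpha\bar a\bar b}\right)\ge\frac{A\epsilon\sqrt{\alpha ab}}{2\sqrt{\epsilon+\bar a\bar b}}.$$
The other table is obtained by multiplying the column $z=0$ by $c$. It has $\Delta=\sqrt c\,\Delta(p^0)$ and total at most $A(\alpha b+c)$. Apply Lemma 1(i), using $\alpha bc/(\alpha b+c)\ge\min(\alpha b,c)/2$.

(ii) Every event in the table implies $X(w)=1$. Condition on this, and let $q$ be the probability that $X[I]=1$. Condition further on link $w_2$ and all links below it. This fixes $X[J]$ and leaves $q$ unchanged. Both $X[I]$ and $X[K]$ are increasing functions of the remaining independent links, so they are nonnegatively correlated by Harris's inequality [13]. The fraction with $X[I]=1$ is thus exactly $q$ in column $z=1$, and at least $q$ in column $z=0$. Hence the determinant is nonpositive.

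(iii) Suppose $\mathcal T'$ has no null triple. Let $D=R(w)$ be a non-singleton clade of both trees. Choose a minimal clade $D'\subseteq D$ of $\mathcal T'$ that meets both $R(w_1)$ and $R(w_2)$. Its two children lie on opposite sides of $w$. If $D'\ne D$, its sibling lies in $R(w)$, which gives a null triple. So $D'=D$, and its children are $R(w_1)$ and $R(w_2)$. Descending from $D=R$ gives $\mathcal T'=\mathcal T$. ■

For the lower bounds, write
$$H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad d_B(P,Q)=-\log\sum\sqrt{PQ}.$$
Neither increases when the same randomized map is applied to both laws, and $d_B$ is additive over products. Also, $H^2$ is at most the $\ell_1$ distance and at most the $\chi^2$ divergence.

Call a branch *seen* if one of its receivers has $X=1$. Given that a branch is seen, the law of its outcomes does not depend on the links above it. When we change only links above certain branches, it therefore suffices to compare the joint laws of the indicators that they are seen.

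**Lemma 3:** Let $P$ be the receiver law of a process with parameters in $(0,1]$, and let $k$ be interior. There is a law $Q$ on $\mathcal T$, with parameters in $[0,1]$ and $\alpha(k)=1$, such that $d_B(P,Q)\le144\,g_X(k)$.

*Proof.* Write $g=g_X(k)$ and $v=f(k)$. We may assume $\epsilon>0$.

*A sharing bound.* Consider two independent branches below $v$ that, when reached, are seen with probabilities $a',b'$. Compare placing them behind one shared link of parameter $\alpha$ with placing them behind two independent copies of it. We claim that
$$H^2\le12A\,\frac{\alpha a'b'\epsilon^2}{\epsilon+\bar a'\bar b'}.\tag{6}$$
Given $X(v)=1$, the two indicator tables differ by $\pm\alpha\epsilon a'b'$ in each cell. Their $\ell_1$ distance is $4\alpha\epsilon a'b'$, which proves (6) if $\epsilon\ge\bar a'\bar b'/2$. Otherwise $\alpha>1/2$, and (6) follows from
$$\chi^2=\frac{\epsilon^2a'b'}{(1-\alpha a')(1-\alpha b')}\le\frac{\epsilon^2a'b'}{\bar a'\bar b'}.$$

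*Case 1: $c\ge\alpha b/2$.* Set $\alpha(k)=1$, and multiply $\alpha(i)$ and $\alpha(j)$ by $\alpha$. By (6), $H^2\le24g$.

*Case 2: $c<\alpha b/2$.* Every path from $v$ to $R(s)$ has success probability less than $\alpha$. Cut each such path at the first point where its cumulative success probability equals $\alpha$, subdividing a link if necessary.

For each cut point $x$, let $\xi_x$ indicate success from $v$ to $x$, and let $\zeta_x$ indicate success from $x$ to some receiver. The $\zeta_x$ are independent of each other and of the $\xi_x$. Put $c_x=\mathbb E\zeta_x$, $Z=\{x:\zeta_x=1\}$ and $\rho=\mathbb P[Z\ne\emptyset]$. Considering the first element of $Z$ gives $\alpha\rho\le c$. Hence $\rho\le a/2\le1/2$, and
$$L:=\sum_x-\log\bar c_x=-\log\bar\rho\le\min(2\rho,\log2).$$

Obtain $P'$ by replacing all the $\xi_x$ with one common Bernoulli($\alpha$) variable. Given $X(v)=1$, let $\nu$ and $\nu'$ be the laws of the set of seen cut points under $P$ and $P'$. For a nonempty set $D$ of cut points and any $x_0\in D$, we have $\nu'(D)=\alpha\,\mathbb P[Z=D]$ and
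$$\frac{\nu(D)}{\nu'(D)}=\mathbb E\Big[\prod_{x\in D}\xi_x\prod_{x\notin D}\frac{1-\xi_xc_x}{1-c_x}\ \Big|\ \xi_{x_0}=1\Big].$$
Under this conditioning, each $\xi_x$ vanishes with probability at most $\epsilon$. The ratio is therefore at least $1-(|D|-1)\epsilon$. Since $e^y\le1+2y$ on $[0,\log2]$, it is at most $1+2\epsilon L\le1+4\epsilon\rho$. Using $\mathbb E[|Z|(|Z|-1)]\le L^2$, we get
$$\sum_{D\ne\emptyset}\frac{(\nu(D)-\nu'(D))^2}{\nu'(D)}\le\alpha\epsilon^2(L^2+16\rho^3)\le12\alpha\epsilon^2\rho^2.$$
The term $D=\emptyset$ is at most this sum, by Cauchy–Schwarz and $\nu'(\emptyset)\ge1/2$. Therefore
$$H^2(P,P')\le24A\alpha\epsilon^2\rho^2\le12Aac\epsilon^2\le24g.$$

Under $P'$, the two branches at $v$ begin with independent links of parameter $\alpha$. Merge these into one link and absorb it into link $v$. This gives a law $Q$ on $\mathcal T$ with $\alpha(k)=1$. Apply (6) with $a'=1-\bar a\bar b\le2a$ and $b'=\rho$. Since $\alpha\rho\le c$ and $\bar\rho\ge1/2$, we get $H^2(P',Q)\le48g$. The triangle inequality gives $H^2(P,Q)\le144g$.

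*Passing to $d_B$.* Some law $Q$ with $\alpha(k)=1$ always satisfies $P\ge Q/2$, and hence $H^2<1$. If $\alpha\ge1/2$, change only $\alpha(k)$; otherwise also set $\alpha(i)=\alpha(j)=0$. Of this law and the one constructed above, take the one closer to $P$. For it, $d_B=-\log(1-H^2/2)\le H^2\le144g$. ■

**Proof of Theorem 1.** Take $Q$ from Lemma 3, and let $F$ be the event that $R(k)$ is listed. Then
$$2\delta\ge P^n[F^c]+Q^n[F]\ge\sum\min(P^n,Q^n)\ge\tfrac12e^{-2nd_B(P,Q)},\tag{7}$$
where the last step is Cauchy–Schwarz. Rearranging gives the claim. ■

**Proof of Theorem 4.** (i) Let $\Lambda^*$ be the largest integer below $nG/128$. For large $n$, apply Theorem 3 at $\Lambda^*$ and at each larger value. The error probability from $3n$ probes is at most $17n\beta^3e^{-\Lambda^*}$, which gives the exponent $G/384$.

Fix $k$ and $X$, and abbreviate $E=E_X(k)$, $\pi=\pi_X(k)$, $g=g_X(k)$. It remains to show that
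$$E\le2\pi\qquad\text{and}\qquad\pi E\le8g,\tag{8}$$
since these imply $E^2\le16g$.

We use the standard change of measure. Let $Q$ be a canonical law without the clade $R(k)$, and let $F$ be the event that the classifier omits this clade. Consistency gives $Q^n[F]\to1$. The relative entropy satisfies
$$nD(Q\|P)\ge Q^n[F]\log(1/P^n[F])-\log2.$$
So $E\le D(Q\|P)$. Since $P$ has full support, this extends to limits of such laws. We use two such limits.

First, choose $y\in\{i,j,s\}$ with $\mathbb P[X[y]=1]=\pi$, and let $Q_1$ be $P$ conditioned on $X[y]=0$. Outside the subtree of $y$, conditioning changes only the distribution of the last node reached on the path to $f(y)$. Any such distribution is generated by independent links on that path. Hence $Q_1$ is a tree law with $\alpha(y)=0$. The silent subtree can be reattached so that $R(k)$ is no longer a clade: to link $i$ if $y=s$, and to link $s$ otherwise. Therefore $E\le-\log(1-\pi)$.

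Second, obtain $Q_2$ by setting $\alpha(k)=1$. Since $P\ge\alpha Q_2$, we have $E\le-\log\alpha$. Put $q=1-\bar a\bar b\le2a$, and note that $1-\alpha q\ge(\epsilon+\bar a\bar b)/2$. Bounding relative entropy by $\chi^2$ for the indicator $X[k]$, given $X(f(k))=1$, yields
$$E\le\frac{\epsilon^2q}{\alpha(1-\alpha q)}\le\frac{4g}{\alpha\pi}.\tag{9}$$

If $\pi\le1/2$, then $E\le-\log(1-\pi)\le2\pi$. If $\pi>1/2$, then $\alpha>1/2$ and $E\le\log2\le2\pi$. The second inequality in (8) follows from (9) when $\alpha\ge1/2$. When $\alpha<1/2$, we have $\pi\le a/2$, so $g\ge\pi a/6\ge\pi^2/3\ge\pi E/6$.

(ii) In both trees, link $2$ loses a probe with probability $1-t$.

- The first tree is $((1,2),3)$. Its interior link loses with probability $t$, and link $3$ delays with probability $2t$.
- The second tree is $(1,(2,3))$. Link $1$ loses with probability $t$, and its interior link delays with probability $2t$.

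To make the trees canonical, give every link an additional independent loss probability $\eta=t^2e^{-1-4/t}/4$. There are no other losses or delays.

Couple the corresponding events in the two trees. Apart from the additional losses, the outcomes differ only if link $2$ transmits and one of the other two events occurs. They therefore differ with probability at most $3t^2+10\eta\le4t^2$. The two error probabilities of any classifier thus sum to at least $(1-4t^2)^n$.

On the first tree use loss and put $(x,y)=(1,3)$. On the second use utilization and put $(x,y)=(3,1)$. In both cases the true pair is $\{x,2\}$. The failure probabilities at $x$ and $y$ are at most $3t$, and the first exceeds the second by at least $t-2\eta$. By Chernoff bounds, except with probability $Ce^{-\kappa nt}$,
$$n_y-n_x\ge nt/2\qquad\text{and}\qquad n_2\ge nt/2.$$

The count $W=n_2-n_{x2}$ is binomial with success probability at most $\eta$. Thus
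$$\mathbb P[W\ge nt^2/4]\le(4e\eta/t^2)^{nt^2/4}=e^{-nt}.$$
Outside these events, $W/n_2<t/2$ and $n_x\le(1-t/2)n_y$. Hence $nA^{(n)}(x,2)=n_x/(1-W/n_2)<n_y$. For either pair containing $y$, expression (2) is at least $n_y$. So BT is correct. ■

**Proof of Theorem 5.** (i) Let $k$ attain the minimum defining $G$. Every path transmits with probability at least $\theta$, independently of $X_d$. Hence $\pi_u\ge\theta\pi_d$ and $a_u\ge\theta a_d$. By (1),
$$g_d(k)\le\pi_da_d\le\frac{\pi_ua_u}{\theta^2}\le\frac{2g_u(k)}{(\theta u_0)^2}.$$
Apply Lemma 3 separately to the independent processes $X_l$ and $X_d$. The observations are a function of their receiver outcomes. We obtain a joint law with $\alpha_l(k)=\alpha_u(k)=1$ and
$$d_B\le144(g_l(k)+g_d(k))\le432\,G/(\theta u_0)^2.$$
Now apply (7).

(ii) *The family.* Let $N=2^h$, $\epsilon=N^{-2}$ and $\eta=N^{-7/4}$. The top branch point has children $k$ and a receiver $s$. The children of $k$ are a receiver $j$ and the root $i$ of a complete binary tree with $N$ receivers. For $\tau\in\{\pm1\}^N$, define $P_\tau$ as follows.

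- Links $k$ and $j$ delay with probabilities $\epsilon$ and $1/2$.
- Link $i$ and the non-leaf links below it lose with probability $1/2$.
- Each leaf link $x\in R(i)$ transmits with probability $1/N$, and delays a transmitted probe with probability $\eta(1+\tau_x)$.

There are no other losses or delays. The family consists of the $P_\tau$ with at least $N/4$ negative signs. Adding loss $N^{-10}$ on the four lossless links makes these trees canonical. It changes the success probabilities of the procedures below by $o(1)$, so we ignore it.

Each $x\in R(i)$ receives a probe with probability $N^{-2}$. Given that it does, the expected number of other receptions in $R(i)$ is $h/N$. By Bonferroni's inequality, any subset of $R(i)$ is seen in loss with probability at least half its expected number of receptions. This also holds given that a common ancestor is reached. Consequently, each interior link other than $k$ has $a_l\ge1/(2N)$ and $\pi_l\ge N^{-2}$, and so $g_l\ge\kappa N^{-3}$.

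*A procedure tailored to $\tau$.* For each of those links, form the loss table of its triple. For link $k$, use only the probes received by $j$, by $s$, and by some $x$ with $\tau_x=-1$. Choose the first such $x$, and enter the probe in a single table according to the utilization outcomes of $(\{x\},\{j\},\{s\})$. List the clades of the above topology if all $N$ tables have $S>2\sqrt\Lambda$, where $\Lambda=\log(128N)$. Otherwise list nothing.

On any tree, the mean of the last table is a nonnegative combination of the tables $p(\{x\},\{j\},\{s\})$ for $X_d$. These have common column sums, and with column sums fixed the determinant is linear. If $(R(i),\{j\},\{s\})$ is null, each of them has nonpositive determinant, and hence so does the combination. Lemmas 1 and 2 now show that the procedure is $\frac18$-sound.

Under $P_\tau$, a probe is usable with probability at least $1/(8N)$. Given this, its table is that of a three-receiver tree with $A=a=c=1$ and $b=1/2$, for which $g=(1-\epsilon)\epsilon/2$. So all $N$ mean tables have $S\ge\sqrt{\kappa nN^{-3}}$. By Lemma 1(iii), $O(N^3\log N)$ probes suffice.

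*No procedure serves the whole family.* We use the second-moment method for mixtures [14]. Define $Q_\tau$ by replacing the delay on link $k$ with independent additional delays of probability $\epsilon$ on links $i$ and $j$. A $\frac18$-sound procedure lists $R(k)$ under $Q_\tau$ with probability at most $1/8$. Let $\tau$ be uniform and let $n\le N^{3.2}$. We show that both $\mathbb E_\tau P_\tau^n$ and $\mathbb E_\tau Q_\tau^n$ are within $o(1)$ in total variation of one law $P_*^n$.

First erase the delays in $R(i)$ whenever two or more of its receivers get the probe. This changes the sample with probability at most $3nh\eta/N^2=o(1)$.

Let $P_*$ have the same loss process. Under $P_*$, receiver $j$ is delayed with probability $1/2$. If exactly one receiver in $R(i)$ gets the probe, it is delayed independently with probability $\eta$. No other delays occur.

For either modified family, the likelihood ratio with respect to $P_*$ has the form
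$$L_\tau=1+\phi_0+\sum_x\tau_x\phi_x.$$
Each $\phi$ has mean zero under $P_*$, and $\phi_x$ is supported on the event $F_x$ that $x$ alone in $R(i)$ gets the probe. The term $\phi_x$ shifts the delay probability at $x$ by at most $\eta$. When $\tau$ is formally set to zero, the conditional law given the losses is within total variation $2\epsilon$ of that under $P_*$. The conditional cells of $P_*$ have mass at least $\eta/2$ on each $F_x$, and mass $1/2$ elsewhere. In $L^2(P_*)$, for large $N$, these facts give
$$\|\phi_x\|^2\le\frac{2\eta}{N^2},\qquad\|\phi_0\mathbf 1_{F_x}\|^2\le\frac{16\epsilon^2}{\eta N^2},\qquad\|\phi_0\|^2\le16\epsilon^2\Big(1+\frac1{N\eta}\Big).$$

For independent uniform $\tau,\tau'$, we have $\langle L_\tau,L_{\tau'}\rangle=1+\|\phi_0\|^2+\sum_xY_x$, where
$$Y_x=(\tau_x+\tau'_x)\langle\phi_0,\phi_x\rangle+\tau_x\tau'_x\|\phi_x\|^2.$$
The $Y_x$ are independent, centered, and bounded in absolute value by $3\eta/N^2$ for large $N$. Hence the $\chi^2$ divergence of either modified mixture from $P_*^n$ satisfies
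$$1+\chi^2=\mathbb E\langle L_\tau,L_{\tau'}\rangle^n\le\exp\Big(n\|\phi_0\|^2+\frac N2\Big(\frac{3n\eta}{N^2}\Big)^2\Big)=\exp\big(O(N^{-0.05})\big).$$

The procedure therefore lists $R(k)$ under $P_\tau$ with average probability at most $1/8+o(1)$. All but an $o(1)$ fraction of the sign vectors belong to the family, so it fails to certify $k$ on some member. ■

## REFERENCES

[1] N.G. Duffield, J. Horowitz, F. Lo Presti, "Adaptive Multicast Topology Inference", *Proc. IEEE Infocom*, 2001.

[2] S. Ratnasamy, S. McCanne, "Inference of Multicast Routing Trees and Bottleneck Bandwidths Using End-to-End Measurements", *Proc. IEEE Infocom*, 1999.

[3] N.G. Duffield, J. Horowitz, F. Lo Presti, D. Towsley, "Multicast Topology Inference from Measured End-to-End Loss", *IEEE Trans. on Information Theory*, Vol. 48, 2002.

[4] N.G. Duffield, J. Horowitz, F. Lo Presti, D. Towsley, "Multicast Topology Inference from End-to-End Measurements", *ITC Specialist Seminar on IP Traffic Measurement, Modeling and Management*, 2000.

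[5] J. Ni, S. Tatikonda, "Network Tomography Based on Additive Metrics", arXiv:0809.0158.

[6] S. Bhamidi, R. Rajagopal, S. Roch, "Network Delay Inference from Additive Metrics", arXiv:math/0604367.

[7] C. Daskalakis, E. Mossel, S. Roch, "Phylogenies without Branch Bounds: Contracting the Short, Pruning the Deep", arXiv:0801.4190.

[8] C. Daskalakis, E. Mossel, S. Roch, "Evolutionary Trees and the Ising Model on the Bethe Lattice: A Proof of Steel's Conjecture", *Probability Theory and Related Fields*, Vol. 149, 2011.

[9] G. Carlsson, F. Mémoli, "Multiparameter Hierarchical Clustering Methods", in *Classification as a Tool for Research*, Springer, 2010.

[10] D. Bryant, M. Steel, "Constructing Optimal Trees from Quartets", *Journal of Algorithms*, Vol. 38, 2001.

[11] M. Feder, N. Merhav, "Universal Composite Hypothesis Testing: A Competitive Minimax Approach", *IEEE Trans. on Information Theory*, Vol. 48, 2002.

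[12] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables", *Journal of the American Statistical Association*, Vol. 58, 1963.

[13] T.E. Harris, "A Lower Bound for the Critical Probability in a Certain Percolation Process", *Proc. Cambridge Philosophical Society*, Vol. 56, 1960.

[14] Yu.I. Ingster, I.A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.
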